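\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Two Ratios Suffice: Simplifying the Convergence Proof of\\ Robust Clustering in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RobustCluster is the soft clustering procedure behind the federated learning method FedRC of Guo, Tang, and Lin. Their main theorem bounds its average squared gradient by $O(1/T)$ for smooth losses with bounded gradients, and its proof takes several pages of perturbation estimates. In this paper, we prove the theorem in a few lines. Dividing two consecutive assignment updates produces two ratios of mean one, and the inequality $\ln x\le x-1$ removes both. The argument needs no gradient bound and no surrogate function, covers every step size below $2/L$, and gives the optimal constant. We also show that the label normalizers, which the original analysis treats as constants, cannot be re-estimated at every iteration without losing the theorem.
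\end{abstract}

\section{Introduction}

Clustered Federated Learning (FL) trains several models so that clients with incompatible data need not share one. FedRC \citep{guo2024} is a method of this kind, designed to separate concept shifts from label and feature shifts. Its centralized version, RobustCluster, assigns samples softly to $K$ models, averages the assignments into client weights, and takes a gradient step on each model.

\paragraph{Convergence of RobustCluster.}
The main theorem of \citet[Theorem~4.3]{guo2024} concerns $L$-smooth losses whose mean squared gradient is at most $\sigma^2$. In the explicit form given in their Appendix~B, it states that the step size $\eta=8/(40L+9\sigma^2)$ yields
\begin{equation}\label{eq:source}
\frac1T\sum_{t=0}^{T-1}\sum_{k=1}^K\norm{\nabla_{\theta_k}\cL(\Theta^t,\Omega^t)}^2
\le\frac{(40L+9\sigma^2)(\cL^\star-\cL^0)}{4T}.
\end{equation}
Here $\cL$ is the objective being maximized, $\cL^0$ is its initial value, and $\cL^\star$ is an upper bound on it.

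\paragraph{The difficulty caused by moving assignments.}
The gradient of $\cL$ is a weighted sum of loss gradients, and the weights move with the models. Smooth losses therefore need not give a smooth objective. The original proof estimates this movement, which accounts for its length and for the parameter $\sigma$.

\paragraph{Averaging as a solution.}
The movement does not have to be estimated. It enters the change of the objective only through a ratio of assignments and a ratio of client weights. However large these ratios are, both have mean one, so their contribution has the favorable sign.

\medskip\noindent\textbf{This paper contributes the following:}
\begin{itemize}[leftmargin=12pt,nosep]
\item We give a short, self-contained proof of \eqref{eq:source} that treats all models and all client weights in one step. The whole proof is Appendix~\ref{app:main}.
\item The same lines remove the bounded gradient assumption and give a sharp bound for every $0<\eta<2/L$ (Theorem~\ref{thm:main}).
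\item A separate example shows that the theorem fails if its label normalizers are re-estimated at every iteration (Proposition~\ref{prop:refresh}). The proof of the theorem does not use this example.
\end{itemize}

\section{Related Works}

\paragraph{Expectation-Maximization (EM).}
RobustCluster is a generalized EM algorithm, and the mechanism we use is classical. Our ratio identity is a pointwise form of the likelihood decomposition by which \citet{dempster1977} proved that such algorithms are monotone. The gradient formula is Fisher's identity, and the quadratic bound on a smooth loss is the usual descent lemma. All three are derived below. \citet{lange1995} studies EM with a single Newton step in place of the M-step, and \citet{balakrishnan2017} give local guarantees for a single gradient step.

\paragraph{Rates through surrogate functions.}
\citet{mairal2013} analyzes surrogates whose difference from the objective has a Lipschitz gradient. The EM surrogate lacks this property in the mixture weights, since it contains their logarithms. \citet{kumar2017} derive nonconvex rates for EM in a generalized surrogate framework, and \citet{kunstner2021} obtain rates in Kullback--Leibler divergence, chiefly for exponential families.

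\paragraph{Clustered learning.}
The closest analysis is that of FedEM \citep{marfoq2021}, which gives an $O(1/\sqrt T)$ rate for stochastic local updates through federated surrogate optimization. \citet[Appendix~C]{guo2024} apply it to FedRC. For hard assignments without mixture weights, \citet[Theorem~4.6]{ding2024} prove an $O(1/T)$ rate from smoothness alone.

\section{Revisiting RobustCluster: A Convergence Perspective}\label{sec:revisit}

\paragraph{Objective function.}
Client $i\in\{1,\dots,M\}$ holds samples $(x_{ij},y_{ij})$, $1\le j\le N_i$, and $N=\sum_iN_i$. The models are $\Theta=(\theta_1,\dots,\theta_K)$ with $\theta_k\in\R^d$. The weights $\Omega=(\omega_{ik})$ are nonnegative, with $\sum_k\omega_{ik}=1$. Write $f_{ijk}(\theta)=f_{ik}(x_{ij},y_{ij},\theta)$ for the loss of sample $(i,j)$ in cluster $k$. Given constants $C_{y,k}>0$, the \emph{label normalizers}, the objective is
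\begin{equation}\label{eq:objective}
\cL(\Theta,\Omega)=\frac1N\sum_{i,j}\ln Z_{ij},
\qquad
Z_{ij}=\sum_{k}\frac{\omega_{ik}\,e^{-f_{ijk}(\theta_k)}}{C_{y_{ij},k}}.
\end{equation}
As in the original theorem and its proof, $\cL$ is one function of $(\Theta,\Omega)$ throughout the run, so $C$ is fixed. Its values are arbitrary. Section~\ref{sec:refresh} discusses re-estimating them.

\paragraph{Optimization procedure.}
A superscript $t$ on $Z_{ij}$ or $\cL$ denotes evaluation at $(\Theta^t,\Omega^t)$. One iteration is
\begin{align}
\gamma^{t+1}_{ijk}&=\frac{\omega^t_{ik}\,e^{-f_{ijk}(\theta^t_k)}}{C_{y_{ij},k}\,Z^t_{ij}},\label{eq:gamma}\\
\omega^{t+1}_{ik}&=\frac1{N_i}\sum_j\gamma^{t+1}_{ijk},\label{eq:omega}\\
\theta^{t+1}_k&=\theta^t_k+\eta g^t_k,
\qquad g^t_k=-\frac1N\sum_{i,j}\gamma^{t+1}_{ijk}\nabla f_{ijk}(\theta^t_k).\label{eq:theta}
\end{align}
The assignments satisfy $\sum_k\gamma^{t+1}_{ijk}=1$ by the definition of $Z_{ij}$.

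\paragraph{What the existing arguments require.}
We know of two routes to a convergence rate for this iteration.
\begin{itemize}[leftmargin=12pt,nosep]
\item \textbf{Perturbation} \citep[Appendix~B]{guo2024}. One bounds the variation of $\gamma$ and deduces an expansion of $\cL$ with a cubic remainder. One then changes the models one at a time, controls the resulting gradient errors, and solves a polynomial inequality for $\eta$. The update of $\Omega$ is not tracked in that calculation.
\item \textbf{Surrogates} (\citealp{marfoq2021}; \citealp[Appendix~C]{guo2024}). One builds a variational bound on the objective and checks its validity, tightness, gradient, and smoothness. The weight update is identified as a constrained optimizer of this bound, and a convergence theorem for surrogate methods is applied.
\end{itemize}

\section{Our Approach: Two Ratios of Mean One}

We work directly with \eqref{eq:gamma}. Its quotient at two consecutive times contains $\gamma^{t+2}/\gamma^{t+1}$ and $\omega^t/\omega^{t+1}$, and both average to one under the weights $\gamma^{t+1}/N$. It follows that the objective gains at least as much as the weighted loss falls. No auxiliary function is built and no optimization subproblem is solved.

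\subsection{Convergence of RobustCluster}

The original theorem has two assumptions. Our proof uses only the first.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $f_{ijk}$ is differentiable, and $\norm{\nabla f_{ijk}(\theta)-\nabla f_{ijk}(\theta')}\le L\norm{\theta-\theta'}$ for all $\theta,\theta'$.
\end{assumption}

\begin{assumption}[Bounded gradients]\label{as:bounded}
For all $k$ and $\theta$, $\frac1N\sum_{i,j}\norm{\nabla f_{ijk}(\theta)}^2\le\sigma^2$.
\end{assumption}

\begin{theorem}[Convergence rate of RobustCluster]\label{thm:main}
Let Assumption~\ref{as:smooth} hold, and let $\cL^\star$ be an upper bound on $\cL$. For every initialization, every $T\ge1$, and every $\eta>0$ with $L\eta<2$, the iterates \eqref{eq:gamma}--\eqref{eq:theta} satisfy
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\sum_{k=1}^K\norm{\nabla_{\theta_k}\cL(\Theta^t,\Omega^t)}^2
\le\frac{\cL^\star-\cL^0}{\eta\,(1-L\eta/2)\,T}.
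\end{equation}
In particular, for $\eta=8/(40L+9\sigma^2)$, the bound \eqref{eq:source} holds even with its right side multiplied by $5/9$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[Sharpness]
Take $K=d=1$, all losses equal to $L\theta^2/2$ with $L>0$, $\theta^0\ne0$, and $\cL^\star=\max\cL$. Then $\theta^t=(1-L\eta)^t\theta^0$, and the left side of \eqref{eq:rate} is $1-(1-L\eta)^{2T}$ times the right side. For $\eta\ge2/L$ the gradient does not decay. Under Assumption~\ref{as:smooth}, therefore, neither the coefficient of $1/T$ nor the range of step sizes can be improved.
\end{remark}

\begin{remark}[Application to FedRC]
With full participation and one full-batch local step, a round of FedRC with local and global learning rates $\eta_l,\eta_g$ is \eqref{eq:gamma}--\eqref{eq:theta} with $\eta=\eta_l\eta_g$. The theorem then applies unchanged.
\end{remark}

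\subsection{Why the Normalizers Are Held Constant}\label{sec:refresh}

For implementation, \citet{guo2024} estimate the normalizers from the assignments:
\begin{equation}\label{eq:refresh}
C^t_{y,k}=\frac{\sum_{i,j}\mathbf 1_{\{y_{ij}=y\}}\gamma^t_{ijk}}{\sum_{i,j}\gamma^t_{ijk}}.
\end{equation}
Their convergence proof does not let $C$ vary. One may ask whether the theorem extends to the iteration that uses $C^t$ in the step from $t$ to $t+1$. It does not. Write $\cL_{C^t}$ for \eqref{eq:objective} with these normalizers.

\begin{proposition}[Failure under re-estimation]\label{prop:refresh}
There are an instance satisfying Assumptions~\ref{as:smooth}--\ref{as:bounded} and a point $\Theta^0$ with the following property. The instance has one client, twelve samples, and two clusters that share a nonnegative loss. Start from $\omega^0=\gamma^0=1/2$ and use \eqref{eq:refresh} at every iteration. Then, for every $\eta>0$, all the functions $\cL_{C^t}$ are bounded above by $\ln48$, but
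\[
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{k=1}^2\norm{\nabla_{\theta_k}\cL_{C^t}(\Theta^t,\Omega^t)}^2>0.
\]
\end{proposition}

The construction is in Appendix~\ref{app:refresh}.

\section{Conclusion, Limitations, and Future Works}

The convergence rate of RobustCluster follows from two normalization identities, the inequality $\ln x\le x-1$, and smoothness of the individual losses. The underlying ascent principle is that of EM, and our contribution is its direct use to prove and strengthen this theorem. We have not revisited the separate result on stochastic local updates in Appendix~C of \citet{guo2024}. Proposition~\ref{prop:refresh} is a worst-case example and says nothing about the empirical performance of FedRC. It would be useful to know whether a damped update of the normalizers restores convergence.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

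\begin{proof}
If $\omega^0_{ik}=0$, this weight and its assignments stay zero, and we omit the pair $(i,k)$ from all sums. All other weights and assignments stay positive.

Fix $t$. Let $\E$ average over the triples $(i,j,k)$ with probabilities $\gamma^{t+1}_{ijk}/N$. The ratios $p=\gamma^{t+2}_{ijk}/\gamma^{t+1}_{ijk}$ and $q=\omega^t_{ik}/\omega^{t+1}_{ik}$ have mean one, the second by \eqref{eq:omega}:
\[
\E p=\frac1N\sum_{i,j,k}\gamma^{t+2}_{ijk}=1,
\qquad
\E q=\frac1N\sum_{i,k}N_i\,\omega^t_{ik}=1.
\]
Dividing two consecutive instances of \eqref{eq:gamma} and taking logarithms gives
\[
\ln Z^{t+1}_{ij}-\ln Z^t_{ij}=f_{ijk}(\theta^t_k)-f_{ijk}(\theta^{t+1}_k)-\ln p-\ln q.
\]
Now apply $\E$. Since $\ln x\le x-1$, both $\E\ln p$ and $\E\ln q$ are at most zero. Hence
\begin{align*}
\cL^{t+1}-\cL^t
&\ge\E\big[f_{ijk}(\theta^t_k)-f_{ijk}(\theta^t_k+\eta g^t_k)\big]\\
&\ge\E\Big[-\eta\langle\nabla f_{ijk}(\theta^t_k),g^t_k\rangle-\frac{L\eta^2}2\norm{g^t_k}^2\Big]
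\ \ge\ \Big(\eta-\frac{L\eta^2}2\Big)\sum_k\norm{g^t_k}^2.
\end{align*}
The second inequality is Assumption~\ref{as:smooth} integrated along the step. The third uses the definition of $g^t_k$ and the fact that each value of $k$ has probability at most one.

Differentiating \eqref{eq:objective} shows that $g^t_k=\nabla_{\theta_k}\cL(\Theta^t,\Omega^t)$. Summing over $0\le t<T$ and using $\cL^T\le\cL^\star$ proves \eqref{eq:rate}. Finally, $\eta=8/(40L+9\sigma^2)$ satisfies $L\eta\le1/5$, so
\[
\frac1{\eta(1-L\eta/2)}\le\frac{10}{9\eta}=\frac59\cdot\frac{40L+9\sigma^2}4.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:refresh}}\label{app:refresh}

In the example, the assignments alternate between points on two closed curves, and the gradient steps move these points in turn. We first choose curves on which the two points cannot both be at rest.

\begin{lemma}\label{lem:curves}
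There are infinitely differentiable $2\pi$-periodic maps $u,v:\R\to[-\frac34,\frac34]^6$ with $u(0)=0$ such that
\[
A(\alpha,\beta)=\frac1{12}\sum_{m=1}^6\frac{(v_m-u_m)\,u_m'}{1-u_m^2},
\qquad
B(\alpha,\beta)=\frac1{12}\sum_{m=1}^6\frac{(u_m-v_m)\,v_m'}{1-v_m^2}
\]
have no common zero. Here $u,u'$ are evaluated at $\alpha$, and $v,v'$ at $\beta$.
\end{lemma}

\begin{proof}
Identify $\R^6$ with $\mathbb C^3$, and write $\langle a,b\rangle=\operatorname{Re}(a\bar b)$ on $\mathbb C$. Put $c=(1+\mathrm i)/\sqrt3$ and
\begin{gather*}
U=e^{\mathrm i\alpha}-1,\qquad
V=(6\mathrm i-2)e^{\mathrm i\beta}-1,\qquad
W=(1-2\mathrm i)e^{\mathrm i\beta}-\tfrac12,\\
u=\epsilon(U,U,U),\qquad v=(0,c,-c)+\epsilon(V,W,W).
\end{gather*}
Then $u(0)=0$, and all real coordinates lie in $[-\frac34,\frac34]$ for small $\epsilon>0$.

We expand in $\epsilon$. The function $1/(1-x^2)$ equals $1$ at $0$ and $3/2$ at $\pm1/\sqrt3$. The odd function $x/(1-x^2)$ has derivative $1$ at $0$ and $3$ at $\pm1/\sqrt3$. The terms of order $\epsilon$ coming from $c$ and $-c$ cancel. Thus, uniformly in $(\alpha,\beta)$,
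\begin{align*}
12\epsilon^{-2}A&=\langle V+2W-3U,\,U'\rangle+O(\epsilon)
=2\cos(\alpha-\beta)-\sin\alpha+O(\epsilon),\\
12\epsilon^{-2}B&=\langle U-V,\,V'\rangle+\langle3U-6W,\,W'\rangle+O(\epsilon)
=\sin(\alpha-\beta)+O(\epsilon).
\end{align*}
Where the second limit vanishes, the first has absolute value at least one. By periodicity and compactness, $A$ and $B$ have no common zero once $\epsilon$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refresh}]
Index the samples by $(m,s)\in\{1,\dots,6\}\times\{\pm1\}$, and give each its own label. For $\theta=(\alpha,\beta,\zeta)\in\R^3$, define
\[
f_{m,s}(\theta)=-\ln\frac{1+s\,u_m(\alpha)\cos\zeta}{2}-\ln\frac{1+s\,v_m(\beta)\cos\zeta}{2}.
\]
These losses are nonnegative, infinitely differentiable, and periodic in each variable. Hence both assumptions hold for some $L$ and $\sigma$.

Let $\kappa_1=1$ and $\kappa_2=-1$. Consider states of the form
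\[
\theta_1=(\alpha,\beta,0),\qquad\theta_2=(\alpha,\beta,\pi),\qquad
\omega_k=\tfrac12,\qquad\gamma_{(m,s),k}=\tfrac12(1+s\kappa_kw_m),
\]
where $w$ is one of the vectors $u(\alpha),v(\beta)$. Denote the other by $\tilde w$. We start at $\alpha=\beta=0$ with $w=u(0)=0$, which gives $\gamma^0=1/2$.

In such a state, \eqref{eq:refresh} gives $C_{(m,s),k}=(1+s\kappa_kw_m)/12\ge1/48$, so $\cL_C\le\ln48$ everywhere. This normalizer cancels one of the two factors of $e^{-f_{m,s}(\theta_k)}$ in \eqref{eq:gamma}. The new assignments are therefore $\frac12(1+s\kappa_k\tilde w_m)$, and the new weights are again $\frac12$. The identity
\[
\sum_{s=\pm1}\frac{1+sa}2\cdot\frac{s}{1+sb}=\frac{a-b}{1-b^2}
\]
and $\sin0=\sin\pi=0$ show that both models have the same gradient,
\[
g_k=\frac1{12}\sum_{m=1}^6\left(\frac{(\tilde w_m-u_m)u_m'}{1-u_m^2},\ \frac{(\tilde w_m-v_m)v_m'}{1-v_m^2},\ 0\right).
\]

If $w=u(\alpha)$, then $g_k=(A,0,0)$. Only $\alpha$ moves, so the next state has the same form with $w=v(\beta)$. In that state $g_k=(0,B,0)$. Only $\beta$ moves, and we return to a state with $w=u(\alpha)$. Each such pair of iterations, starting from $(\alpha,\beta)$, contributes
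\[
2A(\alpha,\beta)^2+2B\big(\alpha+\eta A(\alpha,\beta),\,\beta\big)^2
\]
to the sum of squared gradients. This function is continuous and periodic in both variables, and it never vanishes by Lemma~\ref{lem:curves}. It therefore has a positive minimum, which proves the claim.
\end{proof}

\end{document}
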